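# Equalizing Inequalities Exactly at the Price of a Doubling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic slack variables remove inequality constraints exactly, but the number of critical points and the topology of the feasible set grow exponentially. Logarithmic smoothing merely doubles them, but is approximate. We combine the advantages of both. Under the linear independence constraint qualification, an explicit $C^\infty$ slack formula gives an exact lift whose critical points, second-order points and local minimizers are precisely the preimages of the original ones. Each boundary point lifts to one point and each interior point to one sphere. For compact feasible sets the total $\mathbb Z_2$-Betti number exactly doubles. The same holds for non-degenerate semidefinite constraints and for arbitrary polytopes. The lifted critical points are in general degenerate. A simple $n$-polytope is lifted to a sphere of dimension $2n-1$, and no $C^\infty$ lift with these properties has smaller dimension. The formula cannot be made real analytic: an analytic lift of the $n$-cube which creates no new critical points, and whose fibres have bounded total Betti number, has total Betti number exponential in $n$.

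**Key words:** Betti number, flat function, Morse theory, semidefinite programming, slack variable, smooth lift

## 1. Introduction

Consider the problem

$$P:\quad \text{minimize } f(x) \text{ subject to } x\in M=\{x\in\mathbb R^n \mid h(x)=0,\ g(x)\in K\},$$

with $C^2$-data $f,g,h$ and a closed convex cone $K$. Our main case is $K=\mathbb R^m_+$, that is, $m$ inequalities $g_j(x)\ge0$.

Jongen and Stein [7] compared two ways of removing the inequalities from $P$. Quadratic slack variables are exact. However, they double each critical point once for every inactive constraint, and they turn a $p$-gon into a surface of Euler characteristic $(4-p)2^{p-2}$. Logarithmic smoothing turns a polytope into a sphere. Under compactness and non-degeneracy assumptions it leaves at most two critical points for each Karush–Kuhn–Tucker point of $f$ or $-f$. However, it only approximates $M$.

This comparison suggests that exponential growth is the price of exactness. We show that it is not. Suppose that the linear independence constraint qualification (LICQ) holds on $M$, and that at most $k$ inequalities are active at any feasible point, where $k\ge1$. Put

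$$\zeta(s)=s\,e^{-1/s}\quad(s>0),\qquad \zeta(s)=0\quad(s\le0).$$

Introduce variables $z\in\mathbb R^k$ and $u\in\mathbb R^m$ with $\sum_j u_j=0$, and replace the inequalities by

$$g_j(x)=\Big(\sum_{l=1}^k j^{\,l-1}z_l\Big)^2+|z|^4e^{u_j}+\sum_{i=1}^m\zeta(u_j-u_i),\qquad j=1,\dots,m. \tag{1}$$

The new feasible set is a manifold which projects exactly onto $M$. As with quadratic slacks, critical points, second-order points and local minimizers correspond under the projection, and a negative multiplier becomes a negative eigenvalue. As with smoothing, the topology only doubles, and only Karush–Kuhn–Tucker points of $\pm f$ are topologically visible.

We obtain the same conclusions for non-degenerate semidefinite constraints, and for polytopes without LICQ. We also show that two features of (1) are forced. For simple polytopes the dimension of the lift cannot be reduced, and the effect of the flat function $\zeta$ cannot in general be reproduced by any real analytic construction.

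The correspondence of second-order points under quadratic slacks is treated by Ding and Wright [5]. Semidefinite constraints are considered in [11], and polyhedra without LICQ, where the lifted set is a singular variety, in [14]. Levin, Kileel and Boumal [8] develop a general theory of smooth lifts. From there we take the role of openness and the idea of pulling back a lift along a constraint map. The parametrization of the simplex by squares [8, 9] maps a sphere onto any polytope, but it creates new critical points already over the diagonals of a square. Carbone and Fernando [4] study doubles of manifolds with corners in the Nash category. Parametrizing a corner by flat functions is a classical device, but by itself it hides the signs of the multipliers from the Hessian. Our contribution is to combine it with a quadratic term in such a way that no new critical points arise.

Section 2 fixes the terminology. Section 3 contains the general construction (Theorem 3.3) and its application to (1) (Theorem 3.5). Semidefinite constraints and arbitrary polytopes follow in Section 4 (Theorems 4.2 and 4.4). Section 5 proves the dimension bound (Theorem 5.2) and the obstruction to analytic lifts (Theorem 5.3).

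## 2. Basic notions

Let $K$ lie in a Euclidean space $E$ of dimension $m$. It is either a pointed polyhedral cone with non-empty interior or the cone of positive semidefinite matrices. Its dual cone is $K^*$.

The *stratum* $K_c$ through $c\in K$ is the relative interior of the smallest face containing $c$ in the first case. In the second case it is the manifold of positive semidefinite matrices with the same rank as $c$. In both cases its tangent space $L_c$ at $c$ is the lineality space of the tangent cone to $K$ at $c$. The following condition is assumed in Sections 2–4.

ASSUMPTION 2.1. *At each $x\in M$ the derivative $Dh(x)$ is onto, and $Dg(x)[\ker Dh(x)]+L_{g(x)}=E$.*

For $K=\mathbb R^m_+$ this is LICQ. For semidefinite constraints it is the usual non-degeneracy condition (cf. [12]). Every polytope $M\subset\mathbb R^n$ with non-empty interior satisfies it in the description

$$g(x)=(x,1),\qquad K=\operatorname{cone}\{(v,1)\mid v \text{ is a vertex of } M\}, \tag{2}$$

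because $g(x)\in L_{g(x)}$.

The set $M_x=M\cap g^{-1}(K_{g(x)})$ is a $C^2$-manifold, with tangent space

$$T_xM=\{\dot x\in\ker Dh(x)\mid Dg(x)\dot x\in L_{g(x)}\}$$

at $x$. The point $x$ is *critical* if $Df(x)$ vanishes on $T_xM$. Equivalently, there are unique multipliers $\lambda$ and $\mu\in L_{g(x)}^\perp$ such that $\mathcal L=f-\lambda^\top h-\langle\mu,g\rangle$ satisfies $D\mathcal L(x)=0$. We then write $H_x$ for the Hessian of $f|_{M_x}$ at $x$.

A critical point is a *KKT-point* if $\mu\in K^*$. It is a *second-order point* if, in addition, $H_x$ is positive semidefinite. This is the weak second-order necessary condition.

For $K=\mathbb R^m_+$ let $J_0(x)$ be the active index set. As in [6, 7], LI and LCI count the negative and positive multipliers $\mu_j$, while QI and QCI count the negative and positive eigenvalues of $H_x$. The critical point is *non-degenerate* if $H_x$ is non-singular and $\mu_j\ne0$ for all $j\in J_0(x)$.

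An *equalization* of $M$ is a $C^2$-manifold $N$ without boundary together with a proper $C^2$-map $\varphi:N\to\mathbb R^n$ such that $\varphi(N)=M$. We call it *faithful* if the following holds for every $f$ and every $w\in N$: the point $w$ is a critical point, a second-order point, or a local minimizer of $f\circ\varphi$ if and only if $\varphi(w)$ has the same property for $f|_M$.

A function on $N$ is *topologically regular* at $w$ if, up to a constant, it is a coordinate of some continuous chart around $w$. Homology and cohomology have coefficients in $\mathbb Z_2$, and $b(X)$ is the sum of the Betti numbers of $X$.

Put $\partial M=M\cap g^{-1}(\partial K)$. By Assumption 2.1 the convex cone

$$C_x=\{d\in\ker Dh(x)\mid Dg(x)d\in \operatorname{int}K+L_{g(x)}\}$$

is non-empty. For $x\in\partial M$ it does not contain $0$.

LEMMA 2.2. *Let $x\in\partial M$ and $d\in C_x$. Take a $C^1$-chart of $h^{-1}(0)$ in which $d$ is the last coordinate direction at $x$. Then, near $x$, the set $M$ is the epigraph and $\partial M$ is the graph of a continuous function. In particular, $M$ is a topological manifold with boundary $\partial M$.*

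*Proof.* The vector $Dg(x)d$ is interior to the tangent cone of $K$ at $g(x)$. Hence $g(x)+s_0Dg(x)d\in\operatorname{int}K$ for some $s_0>0$. In the chart, for $x'$ near $x$ and small $s>0$, we have $g(x'+sd)=g(x')+sv$ with $g(x')+s_0v\in\operatorname{int}K$. By convexity, $x'\in M$ implies $x'+sd\in M\setminus\partial M$.

In particular $x+sd\in M\setminus\partial M$ and $x-sd\notin M$, and both conditions are open. So every nearby segment in direction $d$ meets $\partial M$ exactly once and lies in $M$ precisely from there on. The resulting function is continuous, since it is bounded and its graph is closed. □

## 3. A flat slack approach

We first describe the property of $K$ that the construction needs.

DEFINITION 3.1. Let $U$ be a vector space of dimension $m-1$. A *flat chart* of $K$ is a homeomorphism $\kappa:U\times[0,\infty)\to K$ which is of class $C^\infty$ up to the boundary and has the following properties.

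- **F1:** $\kappa$ maps $U\times(0,\infty)$ diffeomorphically onto $\operatorname{int}K$. The last component $\Theta$ of $\kappa^{-1}$ satisfies $D\Theta(c)d\ge0$ for all $c\in\operatorname{int}K$ and $d\in K$.
- **F2:** If $c=\kappa(\bar u,0)$, then the image of $D_u\kappa(\bar u,0)$ is $L_c$.
- **F3:** If $c=\kappa(\bar u,0)$, then $\operatorname{dist}(\kappa(u,0),K_c)=o(|u-\bar u|^2)$ as $u\to\bar u$.

Let $\kappa$ be a flat chart. Let $k\ge1$, and let $q:\mathbb R^k\to K$ be a homogeneous quadratic map such that

$$x\in M,\quad \mu\in L_{g(x)}^\perp,\quad \langle\mu,q(z)\rangle\ge0\ \text{ for all } z\qquad\Longrightarrow\qquad\mu\in K^*. \tag{3}$$

We put $\Phi(u,z)=\kappa(u,|z|^4)+q(z)$ and

$$\hat M=\{(x,u,z)\in\mathbb R^n\times U\times\mathbb R^k\mid h(x)=0,\ g(x)=\Phi(u,z)\},\qquad \varphi(x,u,z)=x.$$

LEMMA 3.2. *There is a proper continuous surjection $\Lambda:K\times S^{k-1}\to U\times\mathbb R^k$ with $\Phi(\Lambda(c,\omega))=c$. It collapses each sphere $\{c\}\times S^{k-1}$ with $c\in\partial K$ to a point with $z=0$, and it makes no other identifications. Moreover, the image of $D\Phi(u,z)$ is $L_{\Phi(u,z)}$ for all $(u,z)$.*

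*Proof.* Write $z=\sqrt r\,\omega$ with $r\ge0$ and $\omega\in S^{k-1}$. The equation $\Phi(u,z)=c$ says that

$$c-rq(\omega)\in K,\qquad \Theta(c-rq(\omega))=r^2, \tag{4}$$

and that $u$ is the first component of $\kappa^{-1}(c-rq(\omega))$. If $r>0$, then $c\in\operatorname{int}K+K=\operatorname{int}K$. So for $c\in\partial K$ the only solution is $r=0$.

Let $c\in\operatorname{int}K$. The numbers $r\ge0$ with $c-rq(\omega)\in K$ form an interval. On it consider the function $r^2-\Theta(c-rq(\omega))$. It is negative at $0$, and by F1 its derivative is at least $2r$. It is positive at the right endpoint, where $\Theta$ vanishes, or for large $r$ if the interval is unbounded.

Thus (4) has a unique solution $r(c,\omega)$. It satisfies $0<r(c,\omega)^2\le\Theta(c)$ and is smooth by the implicit function theorem. The upper bound shows that it extends continuously by zero to $\partial K\times S^{k-1}$.

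This defines a continuous surjection $\Lambda$ with the stated identifications. It is proper because $\Lambda^{-1}(A)\subset\Phi(A)\times S^{k-1}$. If $z\neq0$, then $\Lambda(\cdot,\omega)$ is a smooth local section of $\Phi$ through $(u,z)$, so $D\Phi(u,z)$ is onto. If $z=0$, then $D\Phi=(D_u\kappa,0)$, and F2 applies. □

The next result is the core of the article.

THEOREM 3.3. *Let Assumption 2.1 hold, let $\kappa$ be a flat chart of $K$, and let $q$ satisfy (3).*

(i) *The equations defining $\hat M$ satisfy LICQ, $\dim\hat M=\dim M+k-1$, and $(\hat M,\varphi)$ is a faithful equalization.*

(ii) *$\hat M$ is homeomorphic over $M$ to the space obtained from $M\times S^{k-1}$ by collapsing each sphere over $\partial M$ to a point. If $M$ is compact, then $b(\hat M)=2\,b(M)$. If $M$ is a polytope, then $\hat M$ is homeomorphic to a sphere.*

(iii) *At every point over a critical point $x$ with multiplier $\mu$, the Hessian of $f\circ\varphi$ is*

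$$(\dot x,\dot u,\dot z)\mapsto H_x(\dot x,\dot x)+2\langle\mu,q(\dot z)\rangle. \tag{5}$$

(iv) *If $x$ is a KKT-point of neither $f|_M$ nor $(-f)|_M$, then $f\circ\varphi$ is topologically regular at every point over $x$.*

*Proof.* We begin with (ii). By Lemma 3.2 the map

$$M\times S^{k-1}\to\hat M,\qquad(x,\omega)\mapsto(x,\Lambda(g(x),\omega)),$$

is a proper continuous surjection, hence a quotient map, and it makes the stated identifications. Its composition with $\varphi$ is the projection onto $M$. Therefore $\varphi:\hat M\to M$ is onto, proper and open.

Let $M$ be compact. Fixing one $\omega$ embeds $M$ as a retract of $\hat M$, with complement $(M\setminus\partial M)\times\mathbb R^{k-1}$. Hence

$$H^*(\hat M)\cong H^*(M)\oplus H_c^*\big((M\setminus\partial M)\times\mathbb R^{k-1}\big).$$

By Poincaré duality the second summand has dimension $b(M\setminus\partial M)=b(M)$. A polytope is homeomorphic to a unit ball, and for the ball the map $(x,\omega)\mapsto(x,\sqrt{1-|x|^2}\,\omega)$ identifies the quotient with a sphere. This proves (ii).

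The image of $D\Phi$ is $L_{g(x)}$, so Assumption 2.1 gives LICQ on $\hat M$ and the dimension formula. The tangent space of $\hat M$ is

$$\{(\dot x,\dot u,\dot z)\mid Dh\,\dot x=0,\ Dg\,\dot x=D\Phi(\dot u,\dot z)\},$$

and it projects onto $T_xM$. Thus critical points correspond. Local minimizers correspond because $\varphi$ is continuous and open.

For $x\notin\partial M$ we have $\mu=0$, and (5) is the chain rule. Let $x\in\partial M$, so that $z=0$. The lifted problem has the Lagrange function $\mathcal L+\langle\mu,\Phi\rangle$, whose Hessian is

$$D^2\mathcal L(\dot x,\dot x)+\langle\mu,D_u^2\kappa(\dot u,\dot u)\rangle+2\langle\mu,q(\dot z)\rangle .$$

Take a $C^2$-curve $x(s)$ in $M_x$ through $x$ with velocity $\dot x$, and put $c(s)=g(x(s))$. Then

$$H_x(\dot x,\dot x)=D^2\mathcal L(\dot x,\dot x)+\langle\mu,c''(0)\rangle.$$

The curves $c(s)$ and $\kappa(u+s\dot u,0)$ have the same initial point and velocity. The first lies in $K_{g(x)}$, and by F3 the second does so up to $o(s^2)$. Their accelerations therefore have the same normal component, which proves (iii).

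At such a point, $(\dot x,\dot z)$ ranges over all of $T_xM\times\mathbb R^k$. So (5) is positive semidefinite if and only if $H_x$ and $\langle\mu,q\rangle$ both are. By (3) and $q(\mathbb R^k)\subset K$, the latter holds if and only if $\mu\in K^*$. This completes (i).

In (iv) only a critical point with $\mu\notin K^*\cup(-K^*)$ needs attention. Then $x\in\partial M$, and $\langle\mu,\cdot\rangle$ takes both signs on $\operatorname{int}K$. By Assumption 2.1, $Df(x)$ takes both signs on $C_x$, so it vanishes at some $d\in C_x$.

Choose the chart in Lemma 2.2 with first coordinate $f-f(x)$. Subtracting the continuous function of that lemma from the last coordinate identifies $M$ locally with $\mathbb R^{e-1}\times[0,\infty)$, where $e=\dim M\ge2$. By (ii), polar coordinates identify $\hat M$ locally with $\mathbb R^{e-1}\times\mathbb R^k$. The first coordinate is still $f-f(x)$. □

It remains to find flat charts. For the orthant there is a closed formula.

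LEMMA 3.4. *Let $U=\{u\in\mathbb R^m\mid\sum_ju_j=0\}$. Then*

$$\kappa_j(u,\theta)=\theta e^{u_j}+\sum_{i=1}^m\zeta(u_j-u_i),\qquad j=1,\dots,m,$$

*defines a flat chart of $\mathbb R^m_+$.*

*Proof.* A bound on $\kappa$ bounds $\max_j u_j-\min_j u_j$, hence $u$, and then $\theta$. So $\kappa$ is proper. Its value lies in the open orthant if and only if $\theta>0$.

Let $A$ be the Jacobian of the formula with respect to $u\in\mathbb R^m$, and let $\mathbf 1$ be the vector of ones. The off-diagonal entries of $A$ are non-positive, and its row sums are $\theta e^{u_j}$. For $\theta>0$ it is therefore a strictly diagonally dominant M-matrix, and $A^{-1}$ has non-negative entries. Moreover,

$$D\kappa(\dot u,\dot\theta)=A\big(\dot u+(\dot\theta/\theta)\mathbf 1\big).$$

Hence $D\kappa$ is invertible, and $D\Theta\,d=(\theta/m)\mathbf 1^\top A^{-1}d\ge0$ for $d\ge0$. A proper local diffeomorphism from a connected manifold to a simply connected one is a diffeomorphism. This gives F1.

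Now let $\theta=0$. The formula is then invariant under adding multiples of $\mathbf 1$ to $u$. The entries of $c=\kappa(u,0)$ are ordered like those of $u$, with the same ties. Given $0=c_1\le\dots\le c_m$ and $u_1$, the equations $\sum_{i<j}\zeta(u_j-u_i)=c_j$ successively determine unique values $u_j\ge u_{j-1}$. Thus $\kappa(\cdot,0)$ maps $U$ bijectively onto $\partial\mathbb R^m_+$. Being a proper continuous bijection, $\kappa$ is a homeomorphism.

Let $\bar u$ be sorted increasingly, and let $J_0$ index its minimal entries. At $(\bar u,0)$ the matrix $A$ is lower triangular. Its rows in $J_0$ vanish, and its other diagonal entries are positive. Since $A\mathbf 1=0$, this gives F2. Near $\bar u$ we have $\kappa_j(u,0)=\sum_{i\in J_0}\zeta(u_j-u_i)$ for $j\in J_0$. These functions vanish to infinite order at $\bar u$, which gives F3. □

THEOREM 3.5. *Let $K=\mathbb R^m_+$, let LICQ hold on $M$, and let $k\ge1$ satisfy $k\ge|J_0(x)|$ for all $x\in M$. Then all assertions of Theorem 3.3 hold for the lift (1). Over a critical point with indices $(LI,LCI,QI,QCI)$, the Hessian of $f\circ\varphi$ has $LI+QI$ negative and $LCI+QCI$ positive eigenvalues.*

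REMARK 3.6. Suppose that the set $S$ of KKT-points of $f|_M$ and $(-f)|_M$ is finite. Then $f\circ\varphi$ is topologically regular outside $\varphi^{-1}(S)$, and $b(\varphi^{-1}(S))\le2|S|$. This is the count obtained for the approximate lift in [7, Theorem 4.4]. The index formula is the one obtained for quadratic slacks in [7, Theorem 3.8]. With $k=n$, a simple $n$-polytope is lifted to a sphere $S^{2n-1}$, whatever its number of facets.

*Proof of Theorem 3.5.* Use Lemma 3.4 and $q_j(z)=(\sum_lj^{\,l-1}z_l)^2$. By Vandermonde's determinant, any $k$ or fewer of these linear forms are independent. A vector $\mu\in L_{g(x)}^\perp$ is supported on $J_0(x)$. Hence $\langle\mu,q\rangle$ has as many negative (positive) eigenvalues as $\mu$ has negative (positive) entries. This proves (3), and (5) gives the indices. □

## 4. Semidefinite and polyhedral constraints

The chart of the orthant can be applied to eigenvalues.

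LEMMA 4.1. *The cone of positive semidefinite $r\times r$ matrices has a flat chart.*

*Proof.* Let $U$ be the space of symmetric matrices with trace zero. For $Y=Q\operatorname{diag}(u)Q^\top\in U$ with $Q$ orthogonal, put

$$\tilde\kappa(Y,\theta)=Q\operatorname{diag}(\kappa(u,\theta))Q^\top=\theta e^Y+\operatorname{tr}_2\,\zeta(Y\otimes I-I\otimes Y).$$

Here $\kappa$ is the chart of $\mathbb R^r_+$ from Lemma 3.4, and $\operatorname{tr}_2$ is the partial trace over the second factor. The last expression is $C^\infty$, since a smooth scalar function induces a smooth function of symmetric matrices.

We have $\kappa_j=\psi(u_j)$, where $\psi(s)=\theta e^s+\sum_i\zeta(s-u_i)$ is strictly increasing for $s\ge\min_i u_i$. So $\tilde\kappa$ preserves eigenspaces. By Lemma 3.4 it is a proper bijection, hence a homeomorphism.

By equivariance it suffices to check F1–F3 at diagonal matrices $Y$. On diagonal directions and on $\theta$, the derivative acts as in Lemma 3.4. By the Daletskii–Krein formula [1, Theorem V.3.3], it multiplies the off-diagonal entry $(i,j)$ by the divided difference of $\psi$ at $u_i,u_j$. This factor is positive, except that it vanishes when $\theta=0$ and both $u_i,u_j$ are minimal. This gives F2, and the invertibility of the derivative for $\theta>0$. Furthermore, $D\Theta\,d$ depends only on the diagonal of $d$, which is non-negative for $d\in K$. Thus F1 holds.

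Finally, let the least eigenvalue of $\bar Y$ have multiplicity $l$. The $l$ smallest eigenvalues of $Y$ differ from each other by $O(|Y-\bar Y|)$. Hence the $l$ smallest eigenvalues of $\tilde\kappa(Y,0)$ are $o(|Y-\bar Y|^2)$. Replacing them by zero proves F3. □

The map $q(z)=zz^\top$ satisfies (3), so we obtain the following result.

THEOREM 4.2. *For a semidefinite constraint of order $r$ satisfying Assumption 2.1, all assertions of Theorem 3.3 hold with $k=r$ for the lift $g(x)=zz^\top+\tilde\kappa(Y,|z|^4)$.*

For a general polyhedral cone the constraint values are linearly dependent, and Lemma 3.4 does not help. We use instead the familiar log-sum-exp smoothing of a maximum, superposed over many scales.

LEMMA 4.3. *Every pointed polyhedral cone with non-empty interior has a flat chart.*

*Proof.* **Step 1: the chart.** In suitable linear coordinates,

$$K=\{(y,\tau)\in\mathbb R^{m-1}\times\mathbb R\mid\tau\ge\ell_0(y)\},\qquad\ell_0(y)=\max_{1\le j\le r}a_j^\top y .$$

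Repeating a constraint if necessary, we assume $r\ge2$. For $s>0$ put

$$\ell_s(y)=s\ln\sum_je^{a_j^\top y/s},\qquad p_j=e^{(a_j^\top y-\ell_s(y))/s},\qquad a_{ij}=a_i-a_j,\qquad\rho_{ij}=a_{ij}^\top y/s .$$

Then $\nabla\ell_s=\sum_jp_ja_j$. If $y$ and $s$ depend smoothly on parameters, every first-order partial derivative $\partial$ satisfies

$$\partial p_i=\sum_jp_ip_j\,\partial\rho_{ij},\qquad\partial(\nabla\ell_s(y))=\sum_{i<j}a_{ij}\,p_ip_j\,\partial\rho_{ij}. \tag{6}$$

For $u\in\mathbb R^{m-1}$ and $\theta\ge0$ define $y=y(u,\theta)$ by

$$y+\int_0^1\nabla\ell_{\zeta(\theta+\sigma)}(y)\,d\sigma=u, \tag{7}$$

and put $\kappa(u,\theta)=(y,\ell_{\zeta(\theta)}(y))$.

The left side of (7) is the gradient in $y$ of a strongly convex function with modulus one. It is jointly continuous for $\theta\ge0$ and smooth for $\theta>0$. So $(u,\theta)\mapsto(y,\zeta(\theta))$ is a homeomorphism of the closed half-space and a diffeomorphism of its interior.

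We have $\partial_t\ell_t=-\sum_jp_j\ln p_j>0$, and $\ell_t\to\infty$ as $t\to\infty$. Hence $(y,t)\mapsto(y,\ell_t(y))$ is a homeomorphism of the half-space onto $K$ and a diffeomorphism of the interiors. For a direction $(\dot y,\dot\tau)\in K$ we get

$$\partial_t\ell_t\cdot\dot t=\dot\tau-\sum_jp_ja_j^\top\dot y\ge0.$$

This proves F1.

**Step 2: derivatives of $y$.** Let $(u,\theta)$ range over a bounded set with $\theta>0$. Write

$$t=\zeta(\theta),\qquad s=\zeta(\theta+\sigma)\ge t,\qquad\gamma_j=\ell_0(y)-a_j^\top y,\qquad\delta_{ij}=\gamma_i+\gamma_j+t .$$

The notation $X=O^*(\delta^{l})$ means that $|X|\le C_\eta\,\delta^{l-\eta}$ for every $\eta>0$, uniformly in $u$, $\theta$ and $\sigma\in[0,1]$. We have

$$e^{-\gamma_j/s}/r\le p_j\le e^{-\gamma_j/s}. \tag{8}$$

By the form of $\zeta$, all $\theta$-derivatives of $s$ are $O^*(s)$, and those of $1/s$ are $O^*(s^{-1})$. We claim that for every multi-index $\alpha$ in $(u,\theta)$,

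$$\partial^\alpha y=O(1),\qquad a_{ij}^\top\partial^\alpha y=O^*(\delta_{ij}). \tag{9}$$

For $\alpha=0$ this holds because $y-u$ is bounded and $|a_{ij}^\top y|=|\gamma_i-\gamma_j|$. Assume (9) for all orders below $|\alpha|$, and apply $\partial^\alpha$ to (7). By (6) the integrand becomes

$$\sum_{i<j}a_{ij}\Big(\frac{p_ip_j}{s}\,a_{ij}^\top\partial^\alpha y+R_{ij}\Big).$$

Here $R_{ij}$ is a finite sum of products. Each product consists of a monomial in the $p$'s and of factors $(a_{i'j'}^\top\partial^\beta y)\,\partial^{\beta'}(1/s)$ with $|\beta|<|\alpha|$. The monomial contains $p_i$ and $p_j$, and it contains $p_{i'}$ and $p_{j'}$ for every pair $i'j'$ that occurs.

By induction each such factor is at most

$$C\delta_{i'j'}^{1-\eta}s^{-1-\eta}\le Cs^{-2\eta}\big(2+\gamma_{i'}/s+\gamma_{j'}/s\big).$$

By (8), $\sqrt{p_{i'}}$ absorbs any power of $\gamma_{i'}/s$. After renaming $\eta$ and using $t\le s$, we obtain

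$$|R_{ij}|\le Cs^{-\eta}\sqrt{p_ip_j}\le C's^{-\eta}e^{-\delta_{ij}/(2s)}\le C''\delta_{ij}^{-\eta}.$$

Consequently

$$B\,\partial^\alpha y=\partial^\alpha u-\sum_{i<j}a_{ij}\,O^*(\delta_{ij}^0), \tag{10}$$

where

$$B=I+\sum_{i<j}w_{ij}a_{ij}a_{ij}^\top,\qquad w_{ij}=\int_0^1\frac{p_ip_j}{s}\,d\sigma .$$

Next we show that $1/w_{ij}=O^*(\delta_{ij})$. Suppose that $2\delta_{ij}\le\zeta(1)$. Since $\delta_{ij}\ge t$, the variable $s$ runs through $[\delta_{ij},2\delta_{ij}]$ as $\sigma$ runs through a subinterval of $[0,1]$. This subinterval has length at least $c_\eta\delta_{ij}^\eta$, because $ds/d\sigma=O^*(s)$. On it, (8) gives $p_ip_j\ge e^{-1}/r^2$, and the estimate follows. If $2\delta_{ij}>\zeta(1)$, the range $\sigma\in[\frac12,1]$ bounds $w_{ij}$ below by a positive constant, which suffices.

We now use the bound of Dikin and Stewart [13]: for a fixed matrix $A$ of full row rank, the matrices $(ADA^\top)^{-1}AD$ are bounded uniformly over all positive diagonal matrices $D$. Let the columns of $A$ be those of $I$ together with the $a_{ij}$, $i<j$. Then the bound shows that $w_{ij}B^{-1}a_{ij}$ is bounded. Since $B$ is symmetric,

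$$B^{-1}a_{ij}=O^*(\delta_{ij}),\qquad a_{i'j'}^\top B^{-1}a_{ij}=O^*(\min\{\delta_{ij},\delta_{i'j'}\}).$$

Insert these estimates into (10), and use $\|B^{-1}\|\le1$ and $\delta_{ij}^{-\eta}\le\min\{\delta_{ij},\delta_{i'j'}\}^{-\eta}$. This proves (9).

**Step 3: smoothness of $\kappa$.** At a given point choose $i$ with $\gamma_i=0$, and use the identity $\ell_t(y)=a_i^\top y-t\ln p_i$, with $s=t$. At that point $p_i\ge1/r$. Since $\partial\ln p_i=\sum_jp_j\partial\rho_{ij}$, the expansion of Step 2 shows that all derivatives of $\ln p_i$ are $O^*(t^0)$ there. All derivatives of $t$ are $O^*(t)$.

Hence every derivative of $\kappa$ is bounded on bounded subsets of the open half-space. It follows that all derivatives extend continuously to $\theta=0$, so $\kappa$ is $C^\infty$ up to the boundary.

**Step 4: the boundary.** Let $c=\kappa(\bar u,0)=(\bar y,\ell_0(\bar y))$, and let $J_0$ be the set of $j$ with $\gamma_j=0$ at $\bar y$. By (9), the functions $a_{ij}^\top y$ with $i,j\in J_0$ vanish to infinite order at $(\bar u,0)$. Nearby we have $\gamma_j=\max_{i\in J_0}a_{ij}^\top y$. So all constraints that are active at $c$ have value $o(|u-\bar u|^2)$ at $\kappa(u,0)$. This proves F3, and it shows that the image of $D_u\kappa(\bar u,0)$ lies in $L_c$.

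Conversely, let $(v,v_0)\in L_c$, so that $a_j^\top v=v_0$ for all $j\in J_0$. Let $u(\lambda)$ be the left side of (7) at $y=\bar y+\lambda v$ and $\theta=0$. By (6), the $\lambda$-derivative of the integrand involves only pairs $i,j$ with an index outside $J_0$. For these pairs and small $|\lambda|$, (8) bounds $p_ip_j/s$ uniformly in $s$. Thus $u(\lambda)$ is differentiable at $0$. Since $\kappa(u(\lambda),0)=c+\lambda(v,v_0)$ for small $|\lambda|$, F2 follows. □

THEOREM 4.4. *Every polytope $M\subset\mathbb R^n$ with non-empty interior and $k$ vertices, simple or not, has a faithful $C^\infty$ equalization which is homeomorphic to $S^{n+k-1}$ and satisfies all assertions of Theorem 3.3.*

*Proof.* Use the description (2), Lemma 4.3, and $q(z)=\sum_vz_v^2\,(v,1)$, where $v$ runs through the vertices. This map is onto $K$, so (3) holds. □

## 5. Two lower bounds

In this section $M\subset\mathbb R^n$ is a polytope with non-empty interior, and $(N,\varphi)$ is a $C^\infty$ equalization. Then $N$ is compact. We say that $\varphi$ *creates no critical points* if, for every linear $f$, it maps critical points of $f\circ\varphi$ to critical points of $f|_M$. Equivalently, the image of $D\varphi(w)$ contains $T_{\varphi(w)}M$ for all $w\in N$. Faithful equalizations have this property.

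LEMMA 5.1. *Suppose that $\varphi$ creates no critical points. Let $\pi:\mathbb R^n\to\mathbb R^e$ and $\rho:\mathbb R^n\to\mathbb R$ be affine, with $\rho\ge0$ on $M$. For a closed ball $B\subset\mathbb R^e$ and $\delta>0$ put*

$$C=\{x\in M\mid\pi(x)\in B,\ \rho(x)\le\delta\}.$$

*Assume that at each $x\in C$ the restriction of $D\pi$ to $T_xM$ is onto, and that so is the restriction of $D(\pi,\rho)$ if $\rho(x)>0$. Then for every $a\in B$ the inclusions*

$$\varphi^{-1}(C\cap\{\rho=0,\ \pi=a\})\subset\varphi^{-1}(C\cap\{\rho=0\})\subset\varphi^{-1}(C)$$

*induce isomorphisms in Čech cohomology. The last set is a compact manifold with corners.*

*Proof.* For $0<\delta'\le\delta$ put $V(\delta')=\varphi^{-1}(C\cap\{\rho\le\delta'\})$. The map $\pi\circ\varphi$ is a submersion along $V(\delta')$, and also on its boundary part $\{\rho\circ\varphi=\delta'\}$. By Ehresmann's theorem, $V(\delta')$ is a bundle of compact manifolds with boundary over $B$.

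Likewise, $(\pi,\rho)\circ\varphi$ is a trivial bundle over $B\times[\delta',\delta]$. So $V(\delta')$ is a deformation retract of $V(\delta)$. The inclusions of the fibre over $a$ into $V(\delta')$, and of $V(\delta')$ into $V(\delta)$, are therefore homotopy equivalences. Let $\delta'\to0$ and use the continuity of Čech cohomology. □

We first show that the dimension in Remark 3.6 is optimal.

THEOREM 5.2. *Let $M$ have a vertex that lies on exactly $n$ facets. If $(N,\varphi)$ is a faithful $C^\infty$ equalization in which every point of $\partial M$ has exactly one preimage, then $\dim N\ge2n-1$.*

*Proof.* We may assume that $n\ge2$, that $M\subset\mathbb R^n_+$, and that these sets agree near $0$. Write $\dim N=n+c$ and $|x|=\sum_j|x_j|$.

**Step 1: an asymptotic normal form.** Let $\bar w$ be the preimage of $0$. The components $\varphi_j\ge0$ vanish at $\bar w$, so their Hessians $A_j$ are positive semidefinite there. For $\varepsilon>0$ the origin is not a KKT-point of $\sum_{j\ne i}x_j-\varepsilon x_i$. By faithfulness, $\sum_{j\ne i}A_j-\varepsilon A_i$ is not positive semidefinite for any $\varepsilon>0$. Hence there are vectors $\xi_i$ with

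$$A_j\xi_i=0\quad(j\ne i),\qquad A_i(\xi_i,\xi_i)=2 .$$

They are linearly independent. Choose coordinates $(z,y)\in\mathbb R^n\times\mathbb R^c$ centred at $\bar w$, with $\partial/\partial z_i=\xi_i$ at $\bar w$. By the implicit function theorem the equations $\partial_{z_j}\varphi_j=0$, $j=1,\dots,n$, have a local solution $z(y)$. After a shift we may assume that $z(y)=0$. Put $\beta(y)=\varphi(0,y)$.

Let $i\neq j$ and $\eta>0$, and put $d=\partial_{z_i}\varphi_j(0,y)$. Near the origin we have $\partial^2_{z_i}\varphi_j\le\eta$. For small $y$, evaluating $\varphi_j\ge0$ on the $z_i$-axis at $z_i=-d/\eta$ gives $d^2\le2\eta\beta_j(y)$. Taylor's formula in $z$ now yields

$$\varphi=\psi+o(|\psi|)\quad\text{as }(z,y)\to0,\qquad\text{where }\ \psi_j(z,y)=z_j^2+\beta_j(y). \tag{11}$$

Let $\Omega$ be an open coordinate cube centred at the origin on which $|\varphi-\psi|\le|\psi|/2$.

**Step 2: neighbourhoods of faces.** Put

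$$\Gamma=4^{2^n},\qquad\varepsilon_1=\frac1{4n},\qquad\varepsilon_0=\Gamma^{1-n}\varepsilon_1 .$$

Below, all values of $\varepsilon$, including the enlarged ones, lie in $[\varepsilon_0,\varepsilon_1]$. For small $r>0$ and $\emptyset\ne I\subsetneq\{1,\dots,n\}$ define the convex set

$$C_I(\varepsilon)=\Big\{x\ge0\ \Big|\ \big||x|-r\big|\le\varepsilon r,\ \sum_{j\in I}x_j\le\varepsilon r\Big\}.$$

Lemma 5.1 applies with $\pi=\sum_jx_j$ and $\rho=\sum_{j\in I}x_j$, because $\rho<\pi$ on this set. The part where $\rho=0$ is a compact convex subset of $\partial M$, so it is homeomorphic to its preimage. Thus $\varphi^{-1}(C_I(\varepsilon))$ is acyclic.

Let $V_0(I,\varepsilon)$ be the open subset of $\Omega$ where $\psi$ strictly satisfies the last two inequalities defining $C_I(\varepsilon)$. Since $\bar w$ is the only zero of $\varphi$, (11) allows us to fix $r$ so small that

$$V_0(I,\varepsilon)\subset\varphi^{-1}(C_I(2\varepsilon))\subset V_0(I,4\varepsilon).$$

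Hence enlarging $\varepsilon$ by the factor $4$ induces the zero map on the reduced singular homology of $V_0(I,\varepsilon)$. We use the convention $\tilde H_{-1}(\emptyset)=\mathbb Z_2$.

**Step 3: restriction to $z=0$.** Put $V_l=V_0\cap\{z_1=\dots=z_l=0\}$. For $l<n$ this set is invariant under $z_{l+1}\mapsto-z_{l+1}$, so it retracts onto each of its closed halves $V_l^\pm$. Therefore $\tilde H_*(V_l^+)$ is a direct summand of $\tilde H_*(V_l)$, and $H_*(V_l^+,V_{l+1})\cong H_*(V_l,V_l^-)$ is a quotient of it. Both statements are compatible with enlarging $\varepsilon$.

Suppose that enlarging $\varepsilon$ by some factor always induces zero on $\tilde H_*(V_l)$. Then it induces zero on the outer terms of the exact sequence

$$H_{i+1}(V_l^+,V_{l+1})\to\tilde H_i(V_{l+1})\to\tilde H_i(V_l^+),$$

so enlarging twice induces zero on the middle term. By induction, the factor $\Gamma$ induces zero on $\tilde H_*(V_n(I,\varepsilon))$. The sets $V_n(I,\varepsilon)$ are open in $\mathbb R^c$, and $\psi=\beta$ on them.

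**Step 4: a non-trivial cycle.** The proper faces of the simplex $\Delta=\{x\ge0\mid|x|=r\}$ are the sets $\Delta_I=\Delta\cap\{x_j=0,\ j\in I\}$. Note that $V_n(I',\varepsilon)\subset V_n(I,\varepsilon)$ for $I'\supset I$. By Step 3 and induction on $d=\dim\Delta_I$, we can choose singular $d$-chains $\gamma_I$ in $V_n(I,\Gamma^{d+1}\varepsilon_0)$ as follows. For $d=0$ the chain is a point. For $d>0$ its boundary is the sum of the chains assigned to the facets of $\Delta_I$.

Then $\gamma=\sum_j\gamma_{\{j\}}$ is a reduced $(n-2)$-cycle in the open set $V=\bigcup_jV_n(\{j\},\varepsilon_1)\subset\mathbb R^c$. Both $\beta_*\gamma_I$ and $\Delta_I$ lie in the convex set $C_I(\varepsilon_1)$. By the acyclic carrier theorem, $\beta_*\gamma$ is homologous to $\partial\Delta$ in $\bigcup_jC_{\{j\}}(\varepsilon_1)$.

This union contains $\beta(V)$ and misses the line $x_1=\dots=x_n$. In the complement of that line, $\partial\Delta$ does not bound. Hence $\tilde H_{n-2}(V)\ne0$. An open subset of $\mathbb R^c$ has no reduced homology in degrees $\ge c$, so $c\ge n-1$. □

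Our last result shows that analytic equalizations face a trade-off between the two kinds of complexity considered in [7]. A critical point $x$ is replaced by the critical set $\varphi^{-1}(x)$. We therefore measure the multiplication of critical points by

$$\nu=\sup_{x\in M}b(\varphi^{-1}(x)).$$

For quadratic slacks and $m$ inequalities, $\nu=2^m$. For the lifts of Theorem 3.3, $\nu=2$.

THEOREM 5.3. *Let $N$ and $\varphi$ be real analytic, and suppose that $\varphi$ creates no critical points. If $m_d$ denotes the number of $d$-dimensional faces of $M$, then*

$$b(N)\ge m_d-\nu\,(m_{d+1}+\dots+m_n),\qquad d=0,\dots,n .$$

*Proof.* We use three classical facts about zero sets of analytic functions on a compact analytic manifold.

- Each such set is a finite union of irreducible ones, and a proper subset of this kind in an irreducible one has smaller dimension [15].
- Finitely many such sets are subcomplexes of a common triangulation [10].
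- The sum of the top-dimensional simplices of such a set is a cycle modulo two [2].

Let $Z_d$ be the preimage of the $d$-skeleton of $M$. For each $d$-face $F$, consider the irreducible components of $\varphi^{-1}(F)$ that are not contained in $\varphi^{-1}(\partial F)$. Choose one, $Y_F$, of largest dimension $e$.

No $e$-simplex of $Y_F$ lies in $\varphi^{-1}(\partial F)$, and every simplex of $\varphi^{-1}(F)$ of higher dimension does. So the fundamental cycle of $Y_F$ is non-zero in $H_e(\varphi^{-1}(F),\varphi^{-1}(\partial F))$. Since

$$H_*(Z_d,Z_{d-1})=\bigoplus_{\dim F=d}H_*(\varphi^{-1}(F),\varphi^{-1}(\partial F)),$$

these cycles are independent in $H_*(Z_d)$. Thus $b(Z_d)\ge m_d$.

Now let $G$ be a face with relative interior $G^\circ$. Let $\pi$ be the orthogonal projection onto its affine hull, and let $\rho$ be the sum of the affine facet constraints that vanish on $G$. Take a closed ball $B\subset G^\circ$. For small $\delta$, the set $C$ of Lemma 5.1 meets only faces that contain $G$, so the assumptions of that lemma hold. It shows that

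$$H^*(\varphi^{-1}(B))\to H^*(\varphi^{-1}(a))$$

is an isomorphism for every $a\in B$.

The direct image sheaves $R^i\varphi_*\mathbb Z_2$ are therefore locally constant, and hence constant, on the open cell $G^\circ$. The Leray spectral sequence with compact supports (cf. [3]) gives $\dim H_c^*(\varphi^{-1}(G^\circ))\le\nu$. Summing over the faces of dimension greater than $d$, we obtain

$$\dim H^*(N,Z_d)\le\nu\,(m_{d+1}+\dots+m_n).$$

The assertion follows from $b(Z_d)\le b(N)+\dim H^*(N,Z_d)$. □

COROLLARY 5.4. *Under the assumptions of Theorem 5.3, we have $b(N)\ge p-\nu$ if $M$ is a $p$-gon, and*

$$b(N)\ge\tfrac12\,(2\nu+4)^{\lfloor n/(\nu+2)\rfloor}$$

*if $M$ is the $n$-cube. In particular, $\nu\le2$ forces $b(N)\ge\frac12\,8^{\lfloor n/4\rfloor}$ for the cube, whereas the $C^\infty$ lift (1) has $\nu=b(N)=2$.*

*Proof.* For the polygon take $d=1$. For the cube put $l=\lfloor n/(\nu+2)\rfloor$ and $d=n-l$. We have $m_{n-i}=2^i\binom ni$, and for $1\le i\le l$,

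$$\frac{m_{n-i+1}}{m_{n-i}}=\frac{i}{2(n-i+1)}\le\frac1{2\nu+2}.$$

Hence $m_{d+1}+\dots+m_n\le m_d/(2\nu+1)$, and $b(N)\ge m_d/2$. Finally, $\binom nl\ge(\nu+2)^l$. The same computation is valid with $\nu$ replaced by any upper bound for it. □

## 6. Final remarks

The lift (1) gives up one property of quadratic slacks. If $x$ is a non-degenerate critical point, the Hessian (5) has nullity $k-1$. For an interior point these null directions are tangent to the critical sphere. For a boundary point and $k\ge2$, the lifted critical point is isolated but degenerate. Our results concern the structure of the lifted problem, and we claim no convergence rates for numerical methods applied to it.

LICQ cannot be weakened to the Mangasarian–Fromovitz condition. That condition holds on

$$M=\{x\in\mathbb R^3\mid x_3\ge x_1^2,\ x_3\ge x_2^2\}.$$

For any equalization, $D\varphi$ has rank at most one over the points $(s,s,s^2)$ with $s\ne0$, since both constraint gradients annihilate its image. By properness the same is true at some point over the origin. That point is critical for some linear objective function whose gradient is not a combination of the constraint gradients at the origin.

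Theorem 5.3 leaves one question open. We do not know whether every polygon has an analytic equalization by a sphere that creates no critical points, if the fibres are allowed to have large Betti numbers.
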